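\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Points}{\mathcal{C}}
\newcommand{\Colors}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Probabilistic Fair Clustering by a Single Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In probabilistic fair clustering, every point carries a distribution over colors, and every cluster must meet given color proportions in expectation. Esmaeili, Brubach, Tsepenekas and Dickerson showed that an $\alpha$-approximation for ordinary clustering yields an $(\alpha+2)$-approximation for this problem with a small violation of the proportions. They use a sorted flow network for two colors and for ``metric membership,'' and random sampling under a large cluster assumption for more colors. We derive both guarantees from one rounding theorem, proved by counting equations against unknowns. The proof needs no sorting, flows, integrality theorem or concentration bound, and it is the same for every number of colors. As a by-product, the multiple color case admits additive violation less than $3$ in polynomial time, with no assumption on cluster sizes.
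\end{abstract}

\section{Introduction}\label{sec:intro}

When an automated system sorts people into groups and then treats the groups differently, it matters who ends up in each group. Fair clustering~\cite{CKLV} addresses this by asking that each demographic class, or \emph{color}, make up a prescribed share of every cluster. Often the colors were never recorded and can only be estimated. Esmaeili, Brubach, Tsepenekas and Dickerson~\cite{EBTD} therefore gave each point a distribution over colors and imposed the shares in expectation. They also treated numerical attributes, such as age, with values between $0$ and $R$.

Their main result converts any $\alpha$-approximation for ordinary clustering into an $(\alpha+2)$-approximation with additive violation $2$ for two colors, and $2R$ for a numerical attribute \cite[Theorems~4.1 and~4.2]{EBTD}. The difficulty lies in rounding a fractional assignment without raising its cost, while keeping the size and the expected colors of each cluster nearly unchanged. Their rounding sorts the points by probability, so it does not extend beyond two colors. For more colors they give a separate randomized algorithm, which assumes that the optimal clusters are large \cite[Theorem~4.5]{EBTD}.

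We replace both arguments by one rule: \emph{hold the expected amount of a color in a cluster fixed for as long as the unrounded variables could still change it by more than $2$.} A short count shows that this rule always leaves room to round another variable.

\medskip
\noindent\textbf{Outline \& Contributions.} We first (\S\ref{sec:rw}) review the known proofs and identify the ideas we borrow, and then (\S\ref{sec:prelims}) define the problems. In \S\ref{sec:two} we prove the rounding guarantee of~\cite{EBTD}, with the same constants but for any number of colors (Theorem~\ref{thm:round}), and deduce their main result (Theorem~\ref{thm:main}). In \S\ref{sec:multi} the same rounding gives their large cluster guarantee deterministically, along with an additive guarantee that needs no assumption (Theorem~\ref{thm:multi}). These guarantees are attained by a different algorithm; we do not reanalyze the algorithms of~\cite{EBTD}. The only outside facts we use are that linear programs and linear systems can be solved in polynomial time. Two routine verifications appear in the appendix.

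\section{Related Work}\label{sec:rw}

Fair clustering with known colors was introduced in~\cite{CKLV} and extended to general proportion bounds by Bercea et al.~\cite{Bercea} and Bera et al.~\cite{Bera}. Like~\cite{EBTD}, we take from~\cite{Bera} the plan of choosing centers without regard to color and then reassigning the points. Lemma~\ref{lem:centers} and the enumeration of subsets of centers in \S\ref{sec:multi} are also theirs. Our simplification concerns the rounding.

With two colors, each point has a single weight, and the rounding problem is a familiar one. The network of~\cite{EBTD} follows the slot construction of Shmoys and Tardos~\cite{ST}. Two-sided bounds for a single weight also appear in Budish et al.~\cite{BCKM} and in Saha and Srinivasan~\cite[Theorem~2.2]{SS}. The shortest proof we know is the one that~\cite{SS} credits to a referee. It sorts the points at each center and confines every prefix sum between its floor and its ceiling. It then proves this polytope integral, by bounding the number of independent tight constraints in each chain and comparing equations with unknowns. Finally, the weight is recovered from the prefix sums by summation by parts. We keep only the comparison of equations with unknowns and apply it directly to the weights. The order, the prefix polytope and the summation all disappear, and with them the restriction to two colors.

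The method we use is classical. Moving in the kernel of the constraints that are still in danger goes back to Beck and Fiala~\cite{BF} and Karp et al.~\cite{Karp}. The closest precedent is Saha and Srinivasan's own proof of their theorem. It is such a walk for one weight per center, with three rules for dropping or rewriting constraints and a case analysis of the error. Both proofs in~\cite{SS} charge half of the unknowns to each side of the assignment and gain one dimension from a linear dependence, as we do. Charging a variable $y$ and its complement $1-y$ separately is familiar from iterative relaxation~\cite{KLS}, and padding a matrix to make its line sums integral is standard (see, e.g.,~\cite{DFKO}). A kernel walk for fair clustering with known colors appears in \cite[Appendix~G]{EBSD}. Recently, B\'erczi et al.~\cite{BLRT} rounded fractional matroid bases with error $2\Delta$ times the largest weight, where $\Delta$ is the column sparsity. Applied directly here, that bound grows with the number of colors and does not keep cluster sizes within $1$. Our contribution is the rule stated above together with the count~\eqref{eq:count}, which handles the size and all colors at once.

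\section{Preliminaries and Problem Definition}\label{sec:prelims}

Let $\Points$ be a set of $n$ points with a metric $d$. A solution consists of a set $S\subseteq\Points$ of at most $k$ centers and an assignment $\phi:\Points\to S$. Its cost is the $\ell_q$ norm of the vector $(d(j,\phi(j)))_{j\in\Points}$, where $q=1,2,\infty$ give $k$-median, $k$-means and $k$-center. Minimizing the cost with no further constraint is the \emph{color-blind} problem. Throughout, we are given a polynomial-time $\alpha$-approximation for it. All numerical data are rational.

\subsection{Probabilistic Fair Clustering}

There is a set $\Colors$ of $m\ge2$ colors. Point $j$ has color $h$ with probability $p_j^h$, so $\sum_h p_j^h=1$. Each color comes with bounds $0\le l_h\le u_h\le1$. A solution has \emph{violation at most $\gamma$} if every cluster $C=\phi^{-1}(i)$ satisfies
\begin{equation}\label{eq:fair}
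l_h|C|-\gamma\;\le\;\sum_{j\in C}p_j^h\;\le\;u_h|C|+\gamma\qquad\text{for all }h\in\Colors .
\end{equation}
It is \emph{fair} if this holds with $\gamma=0$. We assume that a fair solution exists and write $\OPT$ for the least cost of one.

\subsection{Metric Membership Fair Clustering}\label{sec:metric}

Here point $j$ has a value $r_j\in[0,R]$, and~\eqref{eq:fair} is replaced by
\[
l|C|-\gamma\;\le\;\sum_{j\in C}r_j\;\le\;u|C|+\gamma ,
\]
where we may take $0\le l\le u\le R$. As noted in~\cite{EBTD}, this is the two color problem rescaled. Put $p_j^1=r_j/R$ and $p_j^2=1-r_j/R$, with bounds $[l/R,\,u/R]$ for color~1 and $[1-u/R,\,1-l/R]$ for color~2. The fair solutions are the same, and violations are divided by $R$.

\section{Approximation Algorithms and Theoretical Guarantees}\label{sec:theory}

\subsection{The Two Color and Metric Membership Case}\label{sec:two}

\begin{theorem}[\cite{EBTD}]\label{thm:main}
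A solution of cost at most $(\alpha+2)\OPT$ can be found in polynomial time, with violation at most $2$ for two colors and at most $2R$ for metric membership.
\end{theorem}

The two steps and the rounding below are valid for every $m$. Only the final deduction of the constant uses $m=2$.

\subsubsection{Step 1, Choosing the Centers}

Let $S$ be the set of centers returned by the color-blind algorithm.

\begin{lemma}[after \cite{Bera}]\label{lem:centers}
For any optimal fair solution, there is an assignment $\phi':\Points\to S$ of cost at most $(\alpha+2)\OPT$ in which every nonempty cluster is a union of clusters of that solution. In particular, $\phi'$ is fair.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:centers}.
\end{proof}

\subsubsection{Step 2, Computing a Fractional Assignment}\label{sec:lp}

A \emph{fractional assignment} is a matrix $x\in[0,1]^{S\times\Points}$ whose columns sum to $1$. Rows correspond to centers and columns to points. The size of cluster $i$ and its expected amount of color $h$ are
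\[
s_i(x)=\sum_{j\in\Points}x_{ij},\qquad w_i^h(x)=\sum_{j\in\Points}p_j^h\,x_{ij}.
\]
For finite $q$, put $c_{ij}=d(i,j)^q$ and minimize $c\cdot x=\sum_{i,j}c_{ij}x_{ij}$ over the fractional assignments with
\begin{equation}\label{eq:lp}
l_h\,s_i(x)\;\le\;w_i^h(x)\;\le\;u_h\,s_i(x)\qquad\text{for all }i\in S,\ h\in\Colors .
\end{equation}
For $q=\infty$, put $c=0$ and find the least distance $\rho$ for which~\eqref{eq:lp} is feasible with $x_{ij}=0$ whenever $d(i,j)>\rho$. The \emph{value} of the LP is $(c\cdot x)^{1/q}$ in the first case and $\rho$ in the second. By Lemma~\ref{lem:centers}, it is at most $(\alpha+2)\OPT$.

\subsubsection{Rounding}

\begin{theorem}\label{thm:round}
For any number of colors, any costs $c$ and any fractional assignment $x$, an integral assignment $\bar x$ with the following properties can be found in polynomial time.
\begin{enumerate}
\item[(a)] $c\cdot\bar x\le c\cdot x$, and $\bar x_{ij}=0$ whenever $x_{ij}=0$.
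\item[(b)] $\lfloor s_i(x)\rfloor\le s_i(\bar x)\le\lceil s_i(x)\rceil$ for every center $i$.
\item[(c)] $|w_i^h(\bar x)-w_i^h(x)|\le2$ for every center $i$ and color $h$.
\end{enumerate}
For metric membership, (c) gives $|\sum_j r_j\bar x_{ij}-\sum_j r_jx_{ij}|\le2R$.
\end{theorem}

\begin{proof}
Append to $x$ a dummy column $0$ with entries $x_{i0}=\lceil s_i(x)\rceil-s_i(x)$, and set $c_{i0}=0$ and $p_0^h=0$. Now every row sum is an integer. So is every column sum, since the dummy column sums to $\sum_i\lceil s_i(x)\rceil-n$.

We modify a copy $y$ of this matrix, never changing a row sum, a column sum, or an entry that equals $0$ or $1$. Let $F$ be the current set of positions $(i,j)$ with $0<y_{ij}<1$, and let $F_i=\{j:(i,j)\in F\}$. However the rounding is completed, $w_i^h(y)$ can go down by at most $D_i^h$ and up by at most $U_i^h$, where
\[
D_i^h=\sum_{j\in F_i}p_j^h\,y_{ij},\qquad U_i^h=\sum_{j\in F_i}p_j^h\,(1-y_{ij}).
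\]
Call the pair $(i,h)$ \emph{at risk} if $D_i^h>2$ or $U_i^h>2$, and run Algorithm~\ref{alg:round}.

\begin{algorithm}[ht]
\caption{Rounding the padded matrix $y$}\label{alg:round}
\begin{algorithmic}
\WHILE{$F\ne\emptyset$}
\STATE Find a matrix $z\neq0$, supported on $F$, with all row and column sums zero and with $w_i^h(z)=0$ for every pair $(i,h)$ currently at risk.
\STATE Choose the sign of $z$ so that $c\cdot z\le0$.
\STATE Replace $y$ by $y+tz$, where $t>0$ is the largest step that keeps all entries in $[0,1]$.
\ENDWHILE
\STATE Return $\bar x$, the matrix $y$ without its dummy column.
\end{algorithmic}
\end{algorithm}

\emph{The matrix $z$ exists.} There are $|F|$ unknowns, and only rows and columns that meet $F$ impose equations. A column that meets $F$ does so at least twice, because its sum is an integer. So the columns impose at most $|F|/2$ equations.

Consider a row $i$ that meets $F$. Let $a$ be the number of colors with $D_i^h>2$, and $b$ the number with $U_i^h>2$. The sum $\sum_{j\in F_i}y_{ij}$ is a positive integer and is at least $\sum_hD_i^h$, so it is strictly greater than $2a$. In the same way, $\sum_{j\in F_i}(1-y_{ij})$ is an integer strictly greater than $2b$. Hence
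\begin{equation}\label{eq:count}
|F_i|\;=\;\sum_{j\in F_i}y_{ij}+\sum_{j\in F_i}(1-y_{ij})\;\ge\;(2a+1)+(2b+1).
\end{equation}
Row $i$ therefore imposes at most $1+a+b\le|F_i|/2$ equations, and all rows together impose at most $|F|/2$.

This makes at most $|F|$ homogeneous equations in total. They are linearly dependent, because the row sums and the column sums add up to the same expression. So they have a nonzero solution.

\emph{The output is as claimed.} Each round shrinks $F$, so there are at most $k(n+1)$ rounds, each solving one linear system. (The numbers stay of polynomial length; see Appendix~\ref{app:bits}.) Column sums are preserved, so $\bar x$ is an assignment, and (a) holds by construction. Row $i$ always sums to $\lceil s_i(x)\rceil$. Its dummy entry ends at $0$ or $1$, and at $0$ if $s_i(x)$ is an integer. This gives (b). Finally, $w_i^h(y)$ equals $w_i^h(x)$ up to the first moment at which $(i,h)$ is not at risk, which comes at the latest when $F=\emptyset$. From that moment on it changes by at most $2$. This gives (c).
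\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round the LP solution $x$ by Theorem~\ref{thm:round}. By (a), the cost of $\bar x$ is at most the value of the LP, hence at most $(\alpha+2)\OPT$. With two colors we have $s_i=w_i^1+w_i^2$. So for $\lambda\in[0,1]$, the quantity
\[
w_i^1-\lambda s_i=(1-\lambda)\,w_i^1-\lambda\,w_i^2
\]
changes by at most $2(1-\lambda)+2\lambda=2$ in the rounding, by (c). At $x$ it is nonnegative for $\lambda=l_1$ and nonpositive for $\lambda=u_1$. Thus $\bar x$ satisfies~\eqref{eq:fair} with $\gamma=2$ for color~1, and by symmetry for color~2. Metric membership follows by the rescaling in \S\ref{sec:metric}.
\end{proof}

\begin{remark}
For a single weight, the proofs in~\cite{SS} give error less than $1$ in (c). The same walk recovers this. Declare $(i,h)$ at risk exactly when $h=1$ and $|F_i|\ge4$. A row still imposes at most $|F_i|/2$ equations. Once $|F_i|\le3$, either at most one of these entries is eventually rounded up or at most one is rounded down. The total rise equals the total fall, so both are less than $1$. Hence $|w_i^1(\bar x)-w_i^1(x)|<1$, which is error less than $R$ for metric membership.
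\end{remark}

\subsection{The Multiple Color Case, With and Without Large Clusters}\label{sec:multi}

For more than two colors, the guarantee in~\cite{EBTD} rests on the following hypothesis.

\begin{assumption}\label{as:large}
We are given an integer $L=\Omega(n^r)$, where $r\in(0,1)$, such that every nonempty cluster of some optimal fair solution has at least $L$ points.
\end{assumption}

The violation there is relative: for $\epsilon\in(0,1)$, the bounds are widened so that every cluster $C$ must satisfy
\begin{equation}\label{eq:rel}
(1-\epsilon)\,l_h|C|\;\le\;\sum_{j\in C}p_j^h\;\le\;(1+\epsilon)\,u_h|C|\qquad\text{for all }h\in\Colors .
\end{equation}
Write $l_{\min}=\min_hl_h$, which is positive in~\cite{EBTD}.

\begin{theorem}\label{thm:multi}
For any number of colors, a solution of cost at most $(\alpha+2)\OPT$ and violation less than $3$ can be found deterministically in polynomial time. Under Assumption~\ref{as:large}, one can also ensure that every nonempty cluster has at least $L$ points, in time $O(2^k\,\mathrm{poly}(n))$. The latter solution satisfies~\eqref{eq:rel} whenever $\epsilon\,l_{\min}L\ge3$.
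\end{theorem}

\begin{proof}
Run the algorithm of \S\ref{sec:two} unchanged. By Theorem~\ref{thm:round}(b) and (c), the rounding changes $w_i^h-\lambda s_i$ by less than $2+1$ for every $\lambda\in[0,1]$. Taking $\lambda=l_h$ and $\lambda=u_h$ proves the first claim.

For the second claim, solve the LP of \S\ref{sec:lp} once for each nonempty set of centers $T\subseteq S$, with the added constraints $s_i(x)\ge L$ for $i\in T$. Round a solution of least value. The assignment $\phi'$ of Lemma~\ref{lem:centers} is feasible when $T$ is the set of centers it uses, so this value is at most $(\alpha+2)\OPT$. The violation is less than $3$ as before, and by (b) every cluster $C$ with center in $T$ has at least $L$ points. If $\epsilon\,l_{\min}L\ge3$, then $3\le\epsilon\,l_h|C|\le\epsilon\,u_h|C|$, which gives~\eqref{eq:rel}.
\end{proof}

This covers the whole range of \cite[Theorem~4.5]{EBTD}. For fixed $\epsilon$, $l_{\min}$ and $r$, the condition $\epsilon\,l_{\min}L\ge3$ holds once $n$ exceeds a constant, and smaller instances can be solved exactly by enumeration. If the parameters vary with $n$, the failure probability in~\cite{EBTD} is bounded by $2km\exp(-\epsilon^2l_{\min}L/3)$. That bound is below $1$ only when $\epsilon^2l_{\min}L>3\ln4$, which implies our condition.

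\section{Conclusions \& Future Research}

The two color, metric membership and large cluster guarantees of~\cite{EBTD} all follow from Theorem~\ref{thm:round}, whose proof comes down to the inequality~\eqref{eq:count}. Large clusters are needed only to turn an additive error into a relative one. We leave open the best constant in Theorem~\ref{thm:round}(c) for many colors, and whether the factor $2^k$ in Theorem~\ref{thm:multi} can be removed without worsening the ratio $\alpha+2$.

\section{Broader Impact}

These guarantees concern expected proportions under the supplied probabilities. They do not correct a biased estimate of group membership, and a particular realization of the colors may still be unbalanced. See~\cite{DLDE} for a model that guards against worst-case errors in the labels.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:centers}}\label{app:centers}

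Let $\phi^*$ be the optimal fair assignment, and let $\psi:\Points\to S$ be the color-blind one. Dropping constraints cannot raise the optimum, so $\psi$ costs at most $\alpha\OPT$. Send each cluster of $\phi^*$, as a whole, to a center of $S$ nearest to its own center, and call the result $\phi'$. For every point $j$,
\begin{align*}
d(j,\phi'(j))&\le d(j,\phi^*(j))+d(\phi^*(j),\phi'(j))\\
&\le d(j,\phi^*(j))+d(\phi^*(j),\psi(j))\;\le\;2\,d(j,\phi^*(j))+d(j,\psi(j)).
\end{align*}
Taking $\ell_q$ norms bounds the cost of $\phi'$ by $(2+\alpha)\OPT$. With $\gamma=0$, the inequalities~\eqref{eq:fair} add over disjoint sets, so a union of fair clusters is fair. \qed

\subsection{Bit Length in Algorithm~\ref{alg:round}}\label{app:bits}

The coefficients of the system defining $z$ are $0$, $1$ or input probabilities. Gaussian elimination therefore gives an integer solution whose entries have at most $B$ bits, where $B$ is polynomial in the input length and is the same for all rounds. The step $t$ equals $-y_{ij}/z_{ij}$ or $(1-y_{ij})/z_{ij}$ for some position $(i,j)$. So if $Q$ is a common denominator of the entries of $y$ before the step, then $Q|z_{ij}|$ is one afterwards. Each round thus adds at most $B$ bits to a common denominator, and the entries remain in $[0,1]$. \qed

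\end{document}
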